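# Robust Variable Selection for the Spatial Durbin Model without Moment Conditions: Oracle Property and Optimal Rate under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Song and Cheng stated root-$n$ consistency and an oracle property for the penalized exponential squared loss in the spatial Durbin model, with Gaussian errors and fixed dimension. Their criterion ignores the endogeneity of the spatial lag and can be inconsistent. We construct a corrected estimator, ending in one penalized scoring step for the same loss, and prove its oracle property for i.i.d. symmetric errors. No moments, density or instruments are required, and the number of covariates may be exponential in a power of $n$. We assume restricted eigenvalue, sparsity, signal strength and tuning conditions, and a stable weight matrix with nonnegative feedback and non-vanishing spillover from every unit. The spatial coefficient is estimated with error $O_p(1/\|\varepsilon\|_2)$, where $\varepsilon$ is the error vector. This is faster than $n^{-1/2}$ whenever the variance is infinite, and is $n^{-1/\alpha}$ for Pareto-type tails of index $\alpha<2$. The rate is minimax optimal for every symmetric density with finite Fisher information for location and scale. One standard error formula for the regression coefficients is valid whether or not the variance is finite.

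**Keywords:** spatial Durbin model; exponential squared loss; oracle property; infinite variance; minimax rate

## 1. Introduction

The spatial Durbin model (SDM), $Y=\rho WY+X\beta+WX\delta+\varepsilon$, lets a response depend on the responses and covariates of neighboring units (Anselin, 1988 [1]). Each covariate enters twice, so variable selection matters. For linear regression, SCAD (Fan and Li, 2001 [2]) and the adaptive lasso (Zou, 2006 [3]) have the oracle property. Wang et al. (2013) [4] obtained this property for the robust exponential squared loss, and Song et al. (2021) [5] applied that loss to the spatial autoregressive model. Liu, Song and Cheng (2023) [6] treated the SDM. Their main theorems state root-$n$ consistency, sparsity and asymptotic normality for Gaussian errors and fixed dimension, with the endogeneity of $WY$ set aside.

Endogeneity makes least squares inconsistent in general (Lee, 2002 [7]), and Section 4.1 shows that it has the same effect on the criterion of [6]. One remedy is instrumental variables (Kelejian and Prucha, 1998 [8]), which Li and Song (2023) [9] combine with robust selection. In the SDM, however, the instruments are irrelevant when $\delta=-\rho\beta$. Another remedy is to correct the estimating equations, as in Tho et al. (2023) [10] and Mutis et al. (2026) [11]. The latter paper covers redescending losses and symmetric errors in fixed dimension, assuming identification and uniform convergence as high-level conditions. Gupta and Robinson (2018) [12] allow the dimension to grow more slowly than $n$, under moment conditions. For independent observations, Loh (2017) [13] and Hammouda et al. [14] study nonconvex robust losses in high dimension, starting from a convex pilot estimator.

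Heavy tails can also carry information. Davis, Knight and Liu (1992) [15] showed that M-estimators in an infinite-variance time series autoregression converge faster than $n^{-1/2}$. Roknossadati and Zarepour (2010) [16] obtained such rates for a unilateral lattice model. Both works use a stable domain of attraction and an ordering of the units that makes the regressors predetermined. We know of no corresponding result for a simultaneous spatial model with many covariates.

Under Assumptions 1–6 below, this paper makes three contributions.

1. We prove the oracle property with an endogenous spatial lag, for i.i.d. symmetric errors with arbitrary tails and possibly far more covariates than observations. The estimator is explicit, and identification is proved.
2. We show that $\|\varepsilon\|_2(\hat\rho-\rho_0)=O_p(1)$. The estimator does not use the tail index, and the rate loses nothing to the dimension.
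3. We prove a matching lower bound for densities with finite location and scale information. It holds even if the density and the regression coefficients are known.

Section 2 defines the estimator and states the theorems. Section 3 discusses computation, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model

Let $X$ be $n\times p$. Put $D=[X,WX]$, $q=2p$, $b=(\beta^T,\delta^T)^T$, $\theta=(\rho,b^T)^T$ and $Z=WY$. The model and the residuals are

$$Y=\rho_0Z+Db_0+\varepsilon,\qquad r(\rho,b)=Y-\rho Z-Db. \tag{1}$$

Let $S$ be the support of $b_0$ and $s=|S|\ge1$. All of $W,D,b_0,\rho_0,p,s$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Scalar functions act entrywise on vectors. The positive constants $c,C$ do not depend on $n$.

Define $A(\rho)=I_n-\rho W$ and $G(\rho)=WA(\rho)^{-1}$. Let $g_i(\rho)=G_{ii}(\rho)$, and let $G^\circ(\rho)$ be $G(\rho)$ with its diagonal set to zero. Since $G'=G^2$, the feedback at unit $i$ is

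$$h_i(\rho):=\sum_{j\ne i}G_{ij}(\rho)G_{ji}(\rho)=g_i'(\rho)-g_i(\rho)^2 .$$

We omit the argument when it is $\rho_0$, and put $h=\sum_ih_i$. Then

$$Z=V+g\circ\varepsilon,\qquad V=m+v,\qquad m=GDb_0,\qquad v=G^\circ\varepsilon. \tag{2}$$

Thus $V_i$ is the part of the spatial lag that does not involve $\varepsilon_i$.

### 2.2. Variable Selection Method for SDM

Let $\phi_\gamma(x)=1-e^{-x^2/\gamma}$, $\psi_\gamma=\phi_\gamma'$ and $H(x)=\sqrt{1+x^2}-1$. Fix a compact interval $\Theta$ for $\rho$, with left endpoint $\rho_*$, and set

$$\omega_i(\rho)=\exp\int_{\rho_*}^{\rho}g_i(u)\,du .$$

At $\theta_0$, the derivative of $\omega_i(\rho)r_i(\rho,b)$ in $\rho$ is $-\omega_iV_i$, which does not involve $\varepsilon_i$. The estimator has three steps, with tuning parameters $\ell$, $\gamma_n$ and $\lambda_1,\dots,\lambda_q$.

**Step 1.** With $\lambda_0=\sqrt{n\ell}$, let $(\tilde\rho,\tilde b)$ minimize

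$$\sum_iH\{\omega_i(\rho)r_i(\rho,b)\}+\lambda_0\|b\|_1\quad\text{over }\Theta\times\mathbb R^q. \tag{3}$$

**Step 2.** With $\tilde u=Y-A(\tilde\rho)^{-1}D\tilde b$, let $\check\rho$ minimize

$$\sum_iH\{\omega_i(\rho)(A(\rho)\tilde u)_i\}\quad\text{over }\Theta. \tag{4}$$

**Step 3.** Put $\psi=\psi_{\gamma_n}$, $\check\theta=(\check\rho,\tilde b^T)^T$, $\check r=r(\check\theta)$, $\check V=Z-g(\check\rho)\circ\check r$ and $F=[\check V,D]$. Let $\hat\mu_1,\hat\mu_2,\hat\mu_3$ be the averages of $\psi'(\check r_i)$, $\check r_i\psi(\check r_i)$ and $\psi(\check r_i)^2$. Let $\hat h=\sum_ih_i(\check\rho)$, and let $e_0$ be the coordinate vector of $\rho$. Define

$$U=F^T\psi(\check r),\qquad \hat\Gamma=\hat\mu_1F^TF+\hat\mu_2\hat h\,e_0e_0^T,\qquad \hat\Omega=\hat\mu_3F^TF+\hat\mu_2^2\hat h\,e_0e_0^T .$$

The estimator $\hat\theta=(\hat\rho,\hat b^T)^T$ minimizes

$$\tfrac12(\theta-\check\theta)^T\hat\Gamma(\theta-\check\theta)-U^T(\theta-\check\theta)+n\sum_{j=1}^q\lambda_j|b_j|\quad\text{over }\mathbb R^{q+1}. \tag{5}$$

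We allow $\lambda_j=\infty$, which forces $b_j=0$. If there is no unique minimizer, set $\hat\theta=\check\theta$. The variance estimator is $\hat\Sigma=\hat\Gamma_{\mathcal A}^{-1}\hat\Omega_{\mathcal A}\hat\Gamma_{\mathcal A}^{-1}$, where $\mathcal A$ indexes $\rho$ and the selected coefficients.

The vector $-U$ is the gradient at $\check\theta$ of the corrected loss $\sum_i\phi_{\gamma_n}\{\omega_i(\rho)r_i(\theta)/\omega_i(\check\rho)\}$. Hence (5) is a penalized scoring step for that loss. One-step estimation follows Bickel (1975) [17] and Zou and Li (2008) [18]; Gupta [19] uses it in spatial models. Removing the diagonal of $G$ is familiar from Lin and Lee (2010) [20].

### 2.3. Oracle Properties and Large Sample Properties

**Assumption 1.** *$\Theta$ is fixed, has positive length and contains $\rho_0$. The absolute row and column sums of $W$ and $A(\rho)^{-1}$ are bounded uniformly in $n$ and $\rho\in\Theta$.*

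**Assumption 2.** *For all $\rho\in\Theta$, every $h_i(\rho)$ is nonnegative and every column of $G^\circ(\rho)$ has norm at least $c$.*

**Assumption 3.** *The errors are i.i.d. from a fixed symmetric law that is not concentrated at $0$. Moreover, $\gamma_n\to\gamma_0\in(0,\infty)$ in probability, and $E\psi_{\gamma_0}'(\varepsilon_1)>0$.*

**Assumption 4.** *$D$ is nonrandom. Its columns and the vector $Db_0$ have norm at most $C\sqrt n$ and entries bounded by $\nu=\nu_n\ge1$. Moreover, $\|D\Delta\|^2\ge cn\|\Delta\|^2$ whenever $\|\Delta\|_1\le8\|\Delta_S\|_1$.*

**Assumption 5.** *$\ell/\log q\to\infty$ and $\nu^2s^3\ell^2=o(n)$.*

**Assumption 6.** *$\sqrt{n/s}\,\min_{j\in S}|b_{0j}|\to\infty$. In probability, $\sqrt{ns}\,\max_{j\in S}\lambda_j\to0$ and $\sqrt{n/(s\ell)}\,\min_{j\notin S}\lambda_j\to\infty$.*

Assumption 4 contains the restricted eigenvalue condition of [21]. Random designs independent of $\varepsilon$ are handled by conditioning. Assumption 2 is verified for common weights in Section 4.2.

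The rate for $\rho$ is described by the function

$$N_n(t)=nE\min(t^2\varepsilon_1^2,1).$$

**Theorem 1.** *Under Assumptions 1–6,*

$$\|\varepsilon\|\,|\hat\rho-\rho_0|=O_p(1),\qquad N_n(\hat\rho-\rho_0)=O_p(1),\qquad \|\hat b-b_0\|=O_p(\sqrt{s/n}).$$

*In particular, $\hat\rho-\rho_0=O_p(n^{-1/2})$, and $\hat\rho-\rho_0=o_p(n^{-1/2})$ if $E\varepsilon_1^2=\infty$.*

Write $\mu_1=E\psi'(\varepsilon_1)$, $\mu_2=E\varepsilon_1\psi(\varepsilon_1)$ and $\mu_3=E\psi(\varepsilon_1)^2$. These are functions of $\gamma$, evaluated at $\gamma_0$ in limit statements.

**Theorem 2 (Oracle Property).** *Under Assumptions 1–6, the following hold.*

*(i) Sparsity: $P\{\operatorname{sign}(\hat b)=\operatorname{sign}(b_0)\}\to1$.*

*(ii) Asymptotic normality: for nonrandom nonzero vectors $u=(u_0,u_S^T)^T\in\mathbb R^{1+s}$ with $u_0=0$,*

$$\frac{u_0(\hat\rho-\rho_0)+u_S^T(\hat b_S-b_{0S})}{(u^T\hat\Sigma u)^{1/2}}\to N(0,1).$$

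*If $E\varepsilon_1^2<\infty$, the restriction $u_0=0$ can be dropped.*

*(iii) If $E\varepsilon_1^2=\infty$, then for nonrandom unit vectors $u_S$,*

$$u_S^T(D_S^TD_S)^{1/2}(\hat b_S-b_{0S})\to N(0,\mu_3/\mu_1^2).$$

The limit in (iii) is the usual one for an M-estimator that knows both $S$ and $\rho_0$.

**Theorem 3.** *Let Assumption 1 hold and $\|Db_0\|\le C\sqrt n$. Let the errors be i.i.d. with a symmetric density $f$ such that $\sqrt f$ is absolutely continuous and $\int(1+x^2)\{(\sqrt f)'(x)\}^2dx<\infty$. There is $c>0$ such that, for large $n$, every estimator $\rho^\dagger$ satisfies*

$$\sup_{\rho\in\Theta}P_\rho\{N_n(\rho^\dagger-\rho)\ge c\}\ge1/3,$$

*even if it uses $b_0$ and $f$.*

Theorem 1 holds along every sequence of values $\rho_0\in\Theta$. Its rate is therefore minimax optimal for each such density.

### 2.4. The Selection of the Parameters

The curvature condition in Assumption 3 holds for all sufficiently large $\gamma_0$, since $\gamma\psi_\gamma'\to2$ boundedly. For a symmetric unimodal law it holds for every $\gamma_0$. Indeed, such a law is a mixture of uniform laws on intervals $[-u,u]$, for which $E\psi'_\gamma=\psi_\gamma(u)/u>0$.

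Lemma A4 gives $\|\tilde b-b_0\|=O_p(\sqrt{s\ell/n})$. Consequently, Assumption 6 holds for either of the following choices.

- **Adaptive lasso:** $\lambda_j=\lambda/|\tilde b_j|$, with $\lambda\gg s\ell/n$ and $\min_S|b_{0j}|\gg\lambda\sqrt{ns}$. For fixed $p$ and $b_0$, this includes the choice $\lambda=(\log n)/n$ of [6], with $\ell=\log\log n$.
- **SCAD:** $\lambda_j=p_\lambda'(|\tilde b_j|)$, with shape constant $3.7$, $\lambda\gg\sqrt{s\ell/n}$ and $\min_S|b_{0j}|\ge5\lambda$.

## 3. Algorithm for Model Solving

For fixed $\rho$, problem (3) is convex in $b$. Step 1 is thus a scalar search over convex problems, and Step 2 is a scalar search. The proofs only require (3) and (4) to be minimized to within an additive error of $1$. When $\hat\mu_1>0$, which has probability tending to one, (5) is a convex weighted lasso problem. Both convex problems can be solved by FISTA [22].

## 4. Examples

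### 4.1. The Uncorrected Criterion

The criterion (7) of [6] is $\sum_i\phi_\gamma\{r_i(\rho,b)\}$ plus a penalty on $b$, minimized over $[0,1]\times\mathbb R^q$.

**Proposition 1.** *Let the errors be Gaussian, let $p$, $\gamma$ and $\rho_0\in(0,1)$ be fixed, and let Assumptions 1 and 4 hold. If $\liminf\operatorname{tr}(G)/n>0$, no sequence of local minimizers of this criterion is consistent.*

**Proof.** A consistent local minimizer solves $Z^T\psi_\gamma(r)=0$ with probability tending to one. The function $\psi_\gamma$ is Lipschitz, $\|Z\|=O_p(\sqrt n)$, and $V^T\psi_\gamma(\varepsilon)$ has mean zero and variance $O(n)$. By (2),

$$n^{-1}Z^T\psi_\gamma(r)=n^{-1}Z^T\psi_\gamma(\varepsilon)+o_p(1)=\mu_2\operatorname{tr}(G)/n+o_p(1).$$

This is a contradiction, since $\mu_2>0$. ∎

For units arranged in mutually linked pairs, $\operatorname{tr}(G)/n=\rho_0/(1-\rho_0^2)$. So Theorem 1 of [6] does not hold for that criterion.

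### 4.2. Weight Matrices

Suppose $W$ has zero diagonal and columns with norms bounded away from zero. Assumption 2 then holds in two cases.

First, let $W$ be nonnegative with row sums at most $1$, and let $\Theta\subset[0,1)$. Then $G(\rho)\ge W$ entrywise, which gives both conditions.

Second, let $W=PMP^{-1}$, where $P$ is positive diagonal with bounded condition number and $M$ is symmetric with spectrum in $[-1,1]$. Let $\Theta\subset(-1,1)$. Then $G_{ij}G_{ji}\ge0$. The squared off-diagonal norm of column $k$ of $M(I_n-\rho M)^{-1}$ is the variance of $x/(1-\rho x)$ under the spectral measure of $M$ at $k$. This function has derivative at least $1/4$, so the variance is at least $(M^2)_{kk}/16$. This case covers row-normalized contiguity matrices with bounded degrees and no isolated units.

The theorems also allow $\delta_0=-\rho_0\beta_0$. Then $m=WX\beta_0$ lies in the column space of $D$, and instruments carry no information about $\rho$.

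### 4.3. Error Distributions

Theorem 1 gives the following rates for one and the same estimator.

| Symmetric error law | Order of $N_n(t)$ as $t\to0$ | Rate of $\hat\rho$ |
|---|---|---|
| Finite variance | $nt^2$ | $n^{-1/2}$ |
| Student $t_2$ | $nt^2\log(1/\lvert t\rvert)$ | $(n\log n)^{-1/2}$ |
| Student $t_\alpha$, $0<\alpha<2$ | $n\lvert t\rvert^\alpha$ | $n^{-1/\alpha}$ |
| Cauchy | $n\lvert t\rvert$ | $n^{-1}$ |

Gaussian and Student densities satisfy the conditions of Theorem 3, so these rates are optimal for them.

## 5. Conclusions

Once endogeneity is corrected, selection with the exponential squared loss has the oracle property in the high-dimensional SDM for symmetric errors with arbitrary tails. Infinite variance improves the rate for $\rho$ and removes the first-order cost of estimating it.

The results do not cover asymmetric errors, adversarial contamination of the responses, or weights whose column norms vanish. We give no limit law for $\hat\rho$ under infinite variance, and we have not studied finite-sample performance.

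## Appendix A. Proof of Theorem 1

### Appendix A.1. Auxiliary Lemmas

Put $R=\|\varepsilon\|$. Then $R^2/n\to E\varepsilon_1^2\in(0,\infty]$ in probability, so $R^2\ge cn$ with probability tending to one. Assumption 5 gives $\nu s\ell=o(\sqrt n)$.

By Assumption 1, $G(\rho)$, its derivatives and $G^\circ(\rho)$ have bounded $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms. Thus $m$, the columns of $D$, and their images under $G^\circ$ have norm $O(\sqrt n)$ and entries $O(\nu)$.

Let $\mathcal M$ be the σ-field generated by $|\varepsilon_1|,\dots,|\varepsilon_n|$. Given $\mathcal M$, the signs of the errors may be taken to be independent Rademacher variables. Define

$$\sigma_i^2=\sum_{j\neq i}G_{ij}^2\varepsilon_j^2,\qquad \tau_i^2=\sum_{j\ne i}|G_{ij}|\varepsilon_j^2,\qquad \sigma^2(J)=\sum_{i\in J}\sigma_i^2,\qquad\bar\sigma^2=\sum_i\sigma_i^2 .$$

Assumptions 1 and 2 and the Cauchy–Schwarz inequality give

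$$c_0R^2\le\bar\sigma^2\le C_0R^2,\qquad |v_i|+\sigma_i\le C_1\tau_i,\qquad\sum_i\tau_i^2\le CR^2. \tag{A1}$$

**Lemma A1.** *Let $f_1,\dots,f_n$ be uniformly bounded nonrandom functions.*

*(a) For $k$ nonrandom vectors $u$ of norm at most $a$, $\max_u|\sum_iu_i\{f_i(\varepsilon_i)-Ef_i(\varepsilon_i)\}|=O_p(a\sqrt{\log 2k})$.*

*(b) For $k$ $\mathcal M$-measurable vectors $u$ with entries bounded by $a$, $\max_u(|u^T\varepsilon|+|u^Tv|)=O_p(aR\sqrt{\log2k})$.*

*(c) If the $f_i$ are odd and $J$ is $\mathcal M$-measurable, then $E\{|\sum_{i\in J}f_i(\varepsilon_i)v_i|\mid\mathcal M\}\le C\sigma(J)$.*

*Parts (a)–(c) also hold for the supremum over a parameter in a compact interval, if the derivatives of $f_i$ in (a) and (c), or of $u$ in (b), with respect to that parameter satisfy the same hypotheses.*

*(d) For $\mathcal M$-measurable bounded $u_i$, $\sum_iu_i(v_i^2-\sigma_i^2)=O_p(R^2/\sqrt n)$.*

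*(e) $E[R^{-2}\sum_i\tau_i^21\{|\varepsilon_i|>K\}]\le CP(|\varepsilon_1|>K)$, with $0/0=0$.*

*(f) Let $M$ be nonrandom with bounded absolute row and column sums, and let $k_1(\varepsilon_1),k_2(\varepsilon_1)$ be integrable. Then $\sum_{i\ne j}M_{ij}k_1(\varepsilon_i)k_2(\varepsilon_j)$ differs from its mean by $o_p(n)$.*

**Proof.** Parts (a) and (b) follow from Hoeffding's bound on the expected maximum, applied conditionally on $\mathcal M$ in (b).

For Rademacher variables $\epsilon_i$, the variance of $\sum_{i\ne j}M_{ij}\epsilon_i\epsilon_j$ is at most $2\sum_{i\ne j}M_{ij}^2$. This gives (c). These three bounds hold in expectation, so the parameter versions follow from $\sup|T|\le|T(u_0)|+\int|T'|$.

In (d), the conditional variance is at most $C\sum_{j\ne k}M_{jk}^2\varepsilon_j^2\varepsilon_k^2$, where $M=|G|^T|G|$ with entrywise absolute values. Here $\sum M_{jk}^2\le Cn$, and exchangeability gives $E(\varepsilon_j^2\varepsilon_k^2/R^4)\le1/\{n(n-1)\}$. Chebyshev's inequality proves (d).

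Exchangeability also gives $E[\varepsilon_j^2R^{-2}1\{|\varepsilon_i|>K\}]\le P(|\varepsilon_1|>K)/(n-1)$ for $j\ne i$. This proves (e).

In (f), the variance is $O(n)$ for bounded $k_1,k_2$, by the Efron–Stein inequality. The general case follows by truncation in $L^1$. ∎

**Lemma A2.** *The function $c_i(\rho)=\omega_i(\rho)\{1+(\rho_0-\rho)g_i(\rho_0)\}$ satisfies $c_i(\rho)\ge c_i(\rho_0)=\omega_i(\rho_0)$ on $\Theta$.*

**Proof.** Differentiation gives $c_i'(\rho_0)=0$ and $(\omega_i^{-2}c_i')'=\omega_i^{-2}h_ic_i$. As long as $c_i>0$, Assumption 2 makes $\omega_i^{-2}c_i'$ nondecreasing. So $c_i$ does not decrease as $\rho$ moves away from $\rho_0$, and it never reaches zero. ∎

The $\omega_i$ and $c_i$ are therefore bounded above, bounded below by some $c_1>0$, and have bounded derivatives. Define

$$f_i(\rho,e)=\omega_i(\rho)H'\{c_i(\rho)e\},\qquad \Lambda(\rho,e,x)=\sum_i\big[H\{c_i(\rho)e_i+\omega_i(\rho)x_i\}-H\{c_i(\rho_0)e_i\}\big].$$

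The function $f_i$ is odd in $e$. It is bounded, as are $\partial_\rho f_i$, $\partial_ef_i$, $\partial_e^2f_i$ and $\partial_\rho\partial_ef_i$.

The next lemma is the main step. It shows that the criterion grows at least linearly in $R|\rho-\rho_0|$, whether $R$ comes from many errors or from a few very large ones.

**Lemma A3.** *Fix $\eta>0$. There are positive constants $c_*,K,K_1$ with $P(|\varepsilon_1|\le K_1)\ge1/2$, $\mathcal M$-measurable sets $B,J$, a random $\kappa\in[c_*,K]$, and a random convex function $Q$ with $Q(0)=0$, with the following property. Put $L=\{i:|\varepsilon_i|\le K_1\}$. For large $n$, with probability at least $1-\eta$:*

*(i) $\Lambda(\rho,e,x)\ge\sum_{i\notin B}f_i(\rho,e_i)x_i+2Q(x)-K$ for all $\rho\in\Theta$, all $x$, and all $e$ with $\|e-\varepsilon\|_\infty\le1$;*

*(ii) $\sup_\rho|\sum_{i\notin B}f_i(\rho,\varepsilon_i)v_i|\le\kappa R$;*

*(iii) $Q(tv+y)\ge2\kappa R|t|-K|v_J^Ty_J|/R-K$ for all $t\in\mathbb R$ and $y\in\mathbb R^n$;*

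*(iv) $Q(x)\ge c_*\sum_{i\in L\setminus B}H(x_i)$, $|B|\le K$, and $B=\{i:\tau_i>\delta_*R\}$ for a constant $\delta_*>0$.*

**Proof.** Define $B$ as in (iv), with $\delta_*$ to be chosen. By (A1), $|B|\le C/\delta_*^2$. By Lemma A1(c), with probability at least $1-\eta/4$ the supremum in (ii) is at most $K_0\sigma(B^c)$. The constant $K_0$ depends on $\eta$ but not on $\delta_*$. We choose the remaining constants in the following order.

1. Choose $\vartheta>0$ with $\vartheta^2\le c_0/2$ and $2K_0\vartheta\le c_1\sqrt{c_0}/4$.
2. By Lemma A1(e), choose $K_1$ so that $P(|\varepsilon_1|\le K_1)\ge1/2$, and $\sigma^2(L^c)\le\vartheta^2R^2/2$ with probability at least $1-\eta/4$.
3. Since $H$ is convex with $H''>0$ and $H(x)\asymp\min(x^2,|x|)$, there is $c_2>0$, depending on $K_1$, such that for all $\rho,x$ and $|e|\le K_1+1$,
$$H(c_ie+\omega_ix)-H(c_ie)-f_i(\rho,e)x\ge2c_2H(x).$$
For other $e$, the left side is nonnegative.
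4. Choose $\delta_*$ so that $c_2\vartheta^2/(4C_1\delta_*)\ge2K_0\sqrt{C_0}$.
5. The number of $i\in B$ with $|\varepsilon_i|>K_2$ is at most $(\delta_*R)^{-2}\sum_i\tau_i^21\{|\varepsilon_i|>K_2\}$. By Lemma A1(e), choose $K_2$ so that this number is zero with probability at least $1-\eta/4$.

Set

$$Q(x)=\frac{c_1}2\sum_{i\in B}|x_i|+c_2\sum_{i\in L\setminus B}H(x_i).$$

Then (iv) holds. By Lemma A2, replacing $c_i(\rho_0)$ by $c_i(\rho)$ in $\Lambda$ can only decrease it. Apply item 3 outside $B$, and apply $H(a+x)-H(a)\ge|x|-2|a|-1$ on $B$. This gives (i). For (ii) and (iii) we distinguish two $\mathcal M$-measurable cases.

*Case 1: $\sigma(B^c)\le\vartheta R$.* Take $J=B$ and $\kappa=K_0\vartheta$, so that (ii) holds. We have $\sigma^2(B)\ge c_0R^2/2$. By Lemma A1(d), $\|v_B\|\ge\sqrt{c_0}R/2$ outside an event of vanishing probability. Hence

$$Q(tv+y)\ge\frac{c_1}2\|tv_B+y_B\|\ge\frac{c_1}2\Big(|t|\,\|v_B\|-\frac{|v_B^Ty_B|}{\|v_B\|}\Big),$$

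and item 1 gives (iii).

*Case 2: $\sigma(B^c)>\vartheta R$.* Take $J=L\setminus B$ and $\kappa=K_0\sqrt{C_0}$, so that (ii) holds. We have $\sigma^2(J)\ge\vartheta^2R^2/2$. By Lemma A1(d), $\|v_J\|^2\ge\vartheta^2R^2/4$ outside an event of vanishing probability. For $|u|\le1$ we have $H(x)\ge ux-u^2$. Apply this on $J$ with $u_i=\operatorname{sign}(t)v_i/(C_1\delta_*R)$, which is allowed by (A1). We obtain

$$Q(tv+y)\ge c_2\Big\{\frac{\vartheta^2R|t|}{4C_1\delta_*}-\frac{|v_J^Ty_J|}{C_1\delta_*R}-\frac{\|v\|^2}{(C_1\delta_*R)^2}\Big\}.$$

Item 4 and $\|v\|\le CR$ give (iii). ∎

### Appendix A.2. The Preliminary Estimators

Write $\tilde t=\rho_0-\tilde\rho$, $\check t=\rho_0-\check\rho$ and $\tilde\Delta=\tilde b-b_0$.

**Lemma A4.** *$\sqrt n|\tilde t|+\sqrt n\|\tilde\Delta\|+\|D\tilde\Delta\|=O_p(\sqrt{s\ell})$, and $\|\tilde\Delta\|_1=O_p(s\sqrt{\ell/n})$.*

**Proof.** We combine the cone argument of [21] with a localization by rescaling, as in [23]. Work on the event of Lemma A3, intersected with events whose probabilities tend to one. Constants may depend on $\eta$.

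Put $t=\rho_0-\rho$, $\Delta=b-b_0$ and $y=tm-D\Delta$. By (2), the loss in (3) minus its value at $\theta_0$ equals $\Lambda(\rho,\varepsilon,tv+y)$. Let $u$ be $m$ or a column of $D$. By Lemma A1(a) and $|B|\le K$, uniformly in $\rho$ and $u$,

$$\sum_{i\notin B}f_i(\rho,\varepsilon_i)u_i=O_p(\sqrt{n\log q}+\nu)=o_p(\lambda_0).$$

Also $\|b\|_1-\|b_0\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1$. Parts (i) and (ii) of Lemma A3 now give $\Phi(\tilde t,\tilde\Delta)\le K+1$, where

$$\Phi(t,\Delta)=2Q(tv+y)-\kappa R|t|-\lambda_0|t|+\tfrac12\lambda_0\|\Delta\|_1-2\lambda_0\|\Delta_S\|_1 .$$

Fix a constant $M$, and consider any $(t,\Delta)$ with

$$\Phi(t,\Delta)\le K+1,\qquad R|t|+\lambda_0\|\Delta\|_1\le Ms\ell. \tag{A2}$$

Uniformly over such points, $\|y\|_\infty=O(\nu s\ell/\sqrt n)=o(1)$. For any given $\mathcal M$-measurable set $J'$, Lemma A1(b) gives, again uniformly,

$$|v_{J'}^Ty_{J'}|\le O_p(\nu R)\big(|t|+\sqrt\ell\,\|\Delta\|_1\big)=o_p(R). \tag{A3}$$

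Lemma A3(iii) therefore yields

$$Q(tv+y)\ge2\kappa R|t|-K-1. \tag{A4}$$

For a second lower bound, let $T=\{i\in L:\tau_i\le R/(Ms\ell)\}$. For large $n$, $T\cap B=\emptyset$. Moreover, $|L\setminus T|\le C(Ms\ell)^2$, and $|tv_i+y_i|\le C_1+1$ on $T$. Hence $Q(tv+y)\ge c\|tv_T+y_T\|^2$. By (A3), Lemma A1(d) and $R|t|=o(\sqrt n)$,

$$\|tv_T+y_T\|^2=t^2\sigma^2(T)+\|y_T\|^2+o_p(1)R|t|.$$

By Lemma A1(f) and Assumption 2,

$$\sigma^2(T)\ge\sum_{i\ne j}G_{ij}^21\{i\in L\}\min(\varepsilon_j^2,1)-C|L\setminus T|\ge cn .$$

Since $\|(D\Delta)_T\|^2\le2\|y_T\|^2+Cnt^2$, we obtain

$$Q(tv+y)\ge c\{nt^2+\|(D\Delta)_T\|^2\}-\kappa R|t|/2. \tag{A5}$$

Insert (A4) and (A5) into $\Phi$, and use $\lambda_0|t|\le cnt^2/2+C\ell$. This gives

$$\tfrac12\kappa R|t|+\tfrac12cnt^2+c\|(D\Delta)_T\|^2+\tfrac12\lambda_0\|\Delta\|_1\le2\lambda_0\|\Delta_S\|_1+C\ell, \tag{A6}$$

with constants that do not depend on $M$.

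Suppose $\|\Delta\|_1>8\|\Delta_S\|_1$. Then (A6) gives $R|t|+nt^2+\lambda_0\|\Delta\|_1\le C\ell$, and so $\|D\Delta\|^2+n\|\Delta\|^2\le Cn\|\Delta\|_1^2\le C\ell$.

Otherwise, Assumption 4 gives $\|\Delta\|_1^2\le Cs\|D\Delta\|^2/n$. Apply Lemma A1(a) to the entries of $D^T\operatorname{diag}(1_L)D$. Together with Assumption 5, it gives

$$\|(D\Delta)_T\|^2\ge\tfrac12\|D\Delta\|^2-\{O_p(\nu\sqrt{n\ell})+C\nu^2(Ms\ell)^2\}\|\Delta\|_1^2\ge\tfrac14\|D\Delta\|^2 .$$

Also, $2\lambda_0\|\Delta_S\|_1\le(c/8)\|D\Delta\|^2+Cs\ell$.

In both cases, (A2) thus implies

$$R|t|+\lambda_0\|\Delta\|_1+nt^2+n\|\Delta\|^2+\|D\Delta\|^2\le C_2s\ell, \tag{A7}$$

with $C_2$ independent of $M$. Take $M=2C_2$. Since $Q$ is convex and $Q(0)=0$, we have $\Phi(ut,u\Delta)\le u\Phi(t,\Delta)$ for $0\le u\le1$. If $(\tilde t,\tilde\Delta)$ violated the second inequality in (A2), a multiple of it would satisfy (A2) with equality there, contradicting (A7). So (A7) holds at $(\tilde t,\tilde\Delta)$. As $\eta$ is arbitrary, the lemma follows. ∎

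**Lemma A5.** *$R|\check t|=O_p(1)$.*

**Proof.** Put $e=A(\rho_0)\tilde u$ and $w=e-\varepsilon$. Since $A(\rho_0)A(\tilde\rho)^{-1}=I_n-\tilde tG(\tilde\rho)$,

$$w=-D\tilde\Delta+\tilde tG(\tilde\rho)D\tilde b=(\tilde tm-D\tilde\Delta)+w',\qquad w'=\tilde t\,[\{G(\tilde\rho)-G\}Db_0+G(\tilde\rho)D\tilde\Delta].$$

By Lemma A4,

$$\|w\|=O_p(\sqrt{s\ell}),\qquad\|w\|_\infty=O_p(\nu s\sqrt{\ell/n}),\qquad\|w'\|=O_p(s\ell/\sqrt n).$$

We have $A(\rho)\tilde u=(I_n+tG)e$. So the objective (4) minus its value at $\rho_0$ is $\Lambda(\rho,e,tv+tG^\circ w)$. Taylor's formula gives

$$\sum_{i\notin B}\{f_i(\rho,e_i)(v+G^\circ w)_i-f_i(\rho,\varepsilon_i)v_i\}=\sum_{i\notin B}\partial_ef_i(\rho,\varepsilon_i)v_iw_i+\sum_{i\notin B}f_i(\rho,\varepsilon_i)(G^\circ w)_i+O(R\|w\|_\infty\|w\|+\|w\|^2).$$

The last term is $o_p(R)$ by Assumption 5. In the two sums, $w'$ contributes $O\{(R+\sqrt n)\|w'\|\}=o_p(R)$.

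It remains to treat $\tilde tm-D\tilde\Delta$, whose coefficients have $\ell_1$ norm $O_p(s\sqrt{\ell/n})$. The function $\partial_ef_i$ is even, so $\partial_ef_i(\rho,\varepsilon_i)$ is $\mathcal M$-measurable. By Lemma A1(b), the contribution to the first sum is $O_p(R\nu s\ell/\sqrt n)$. By Lemma A1(a) and $|B|\le K$, the contribution to the second is $O_p(s\ell)$. The display is therefore $o_p(R)$, uniformly in $\rho$.

Finally, $|v_J^T(G^\circ w)_J|/R\le C\|w\|=o_p(R)$. Parts (i)–(iii) of Lemma A3 give, uniformly in $\rho$,

$$\Lambda(\rho,e,tv+tG^\circ w)\ge\{3\kappa-o_p(1)\}R|t|-3K .$$

At $\check\rho$ the left side is at most $1$. ∎

### Appendix A.3. The Scoring Step

Restrict $\gamma_n$ to a compact neighborhood of $\gamma_0$. On it, $\psi,\psi',x\psi,x\psi'$ and $\psi^2$ are bounded and Lipschitz in $x$. Their $\gamma$-derivatives are bounded and have the same parity. So Lemma A1(a)–(c) applies at the random value $\gamma_n$.

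In terms of $d=\theta-\theta_0$, the objective (5) is, up to a constant,

$$\tfrac12d^T\hat\Gamma d-\xi^Td+n\sum_j\lambda_j|b_{0j}+d_j|,\qquad\xi=U+\hat\Gamma(\check\theta-\theta_0).$$

**Lemma A6.** *$\max_{j\ge1}|\xi_j-D_j^T\psi(\varepsilon)|=O_p(\nu s\ell)$, where $D_j$ is column $j$ of $D$. Moreover, $\xi_0-V^T\psi(\varepsilon)$ is $O_p(R)$, and it is $o_p(\sqrt n)$ if $E\varepsilon_1^2<\infty$.*

**Proof.** Put $x=\check r-\varepsilon=\check tZ-D\tilde\Delta$, $\check g=g(\check\rho)$ and $\zeta=\psi'(\varepsilon)-\mu_1$. Then $\check V-V=(g-\check g)\circ\varepsilon-\check g\circ x$. Since $\|Z\|+\|V\|=O_p(R)$, Lemmas A4 and A5 give

$$\|x\|+\|\check V-V\|=O_p(\sqrt{s\ell}),\qquad\hat\mu_k-\mu_k=O_p(\sqrt{s\ell/n}),\qquad\hat h-h=O_p(\sqrt n). \tag{A8}$$

By definition, $\xi=F^T\{\psi(\varepsilon)+\chi\}-\hat\mu_2\hat h\check t\,e_0$, where $\chi=\psi(\check r)-\psi(\varepsilon)-\hat\mu_1(\check t\check V-D\tilde\Delta)$. We have $\|\chi\|=O_p(\sqrt{s\ell})$, and entrywise

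$$\chi=\zeta\circ x+(\mu_1-\hat\mu_1)x+\hat\mu_1\check t\{g\circ\varepsilon-(\check V-V)\}+O(x\circ x). \tag{A9}$$

*Coordinates $j\ge1$.* The vector $\zeta$ is an even function of $\varepsilon$. By Lemma A1(a,b), uniformly in $j,k$,

$$D_j^T(\zeta\circ D_k)=O_p(\nu\sqrt{n\ell}),\qquad |D_j^T(\zeta\circ Z)|+|D_j^T(\zeta\circ V)|+|D_j^T(g\circ\varepsilon)|=O_p(\nu R\sqrt\ell). \tag{A10}$$

By (A8), (A10) and the bound on $\|\tilde\Delta\|_1$, each term of (A9) contributes $O_p(\nu s\ell)$ to $D_j^T\chi$.

*Coordinate $0$.* Write

$$\xi_0-V^T\psi(\varepsilon)=\{(\check V-V)^T\psi(\varepsilon)-\hat\mu_2\hat h\check t\}+(\check V-V)^T\chi+V^T\chi .$$

The middle term is $O_p(s\ell)$. For the first term, $g_i-\check g_i=\check tg_i'+O(\check t^2)$ and $x_i=\check tg_i\varepsilon_i+\check tV_i-(D\tilde\Delta)_i$. Replacing $\check g$ by $g$ in the product with $x$ costs $O(|\check t|\sqrt n\|x\|)$. Hence

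$$(\check V-V)^T\psi(\varepsilon)=\check t\sum_ih_i\varepsilon_i\psi(\varepsilon_i)-\sum_ig_i\psi(\varepsilon_i)(\check tV-D\tilde\Delta)_i+O_p(\sqrt{s\ell}).$$

By Lemma A1(a,c), this equals $\check t\mu_2h+O_p(s\ell)$. By (A8), the term in braces is $O_p(s\ell)$.

Now insert (A9) into $V^T\chi$. We use (A8), (A10) and

$$\sum_i|V_i|x_i^2\le2\|V\|_\infty\check t^2\|Z\|^2+2\|V\|\,\|D\tilde\Delta\|_\infty\|D\tilde\Delta\|=O_p(\|V\|_\infty)+o_p(R).$$

The result is

$$V^T\chi=\check t\sum_i\zeta_iV_i^2+\check t\sum_i\psi'(\varepsilon_i)\varepsilon_ig_iV_i+O_p(\|V\|_\infty)+o_p(R).$$

The second sum is $O_p(R)$ by Lemma A1(a,c), since $x\psi'(x)$ is odd. The first is $O_p(R^2)$. Thus $V^T\chi=O_p(R)$.

If $E\varepsilon_1^2<\infty$, then $\|V\|_\infty\le C(\nu+\|\varepsilon\|_\infty)=o_p(\sqrt n)$. In the first sum we may replace $\gamma_n$ by $\gamma_0$ at a cost $o_p(n)$. Lemma A1(a,b,d,f) then gives

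$$\sum_i\zeta_iV_i^2=\sum_i\zeta_im_i^2+2\sum_i\zeta_im_iv_i+\sum_i\zeta_i\sigma_i^2+O_p(\sqrt n)=o_p(n).$$

So $V^T\chi=o_p(\sqrt n)$. ∎

We now minimize (5) subject to $b_{S^c}=0$, and then verify that this solves the full problem. Let $a_n=\sqrt n$ if $E\varepsilon_1^2<\infty$, and $a_n=R$ otherwise. Define

$$\mathsf E=D_S(D_S^TD_S)^{-1/2},\qquad z_0=a_nd_0,\qquad z_S=(D_S^TD_S)^{1/2}d_S,\qquad\pi=\mathsf E^Tm/a_n,\qquad\check\pi=\mathsf E^T\check V/a_n .$$

The columns of $\mathsf E$ are orthonormal, and its rows have norm at most $C\nu\sqrt{s/n}$. So $E(\|\mathsf E^Tv\|^2\mid\mathcal M)\le CR^2\nu^2s/n$. With (A8), this gives $\|\check\pi-\pi\|=o_p(s^{-1/2})$. By Lemma A1(b,d),

$$\frac1{a_n^2}\|\check V\|^2=\frac{\|m\|^2+\bar\sigma^2}{a_n^2}+o_p(1). \tag{A11}$$

In the coordinates $z$, the restricted matrix $\hat\Gamma$ has lower right block $\hat\mu_1I_s$ and off-diagonal block $\hat\mu_1\check\pi$. The Schur complement of the lower right block is

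$$\hat\Psi=\frac{\mu_1(\|m\|^2-\|\mathsf E^Tm\|^2+\bar\sigma^2)+\mu_2h}{a_n^2}+o_p(1).$$

By (A1) and $h\ge0$, it is bounded away from zero with probability tending to one. The restricted problem is then strictly convex.

By Lemma A6 and Assumptions 5 and 6, its stationarity equations have right side $(\xi_0/a_n,\ \mathsf E^T\psi(\varepsilon)+o_p(1))$. Here the vector remainder is measured in norm, and is $O_p(\nu s^{3/2}\ell/\sqrt n+\sqrt{ns}\max_S\lambda_j)$.

By Lemma A1(a,c), $V^T\psi(\varepsilon)/a_n$ and $\pi^T\mathsf E^T\psi(\varepsilon)$ are $O_p(1)$. A second moment calculation, with the same integration over $\gamma$, gives $\|\mathsf E^T\psi(\varepsilon)\|=O_p(\sqrt s)$. Block elimination yields

$$z_0=\hat\Psi^{-1}\{\xi_0/a_n-\pi^T\mathsf E^T\psi(\varepsilon)\}+o_p(1),\qquad z_S=\hat\mu_1^{-1}\mathsf E^T\psi(\varepsilon)-\pi z_0+o_p(1). \tag{A12}$$

Hence $z_0=O_p(1)$, $\|z_S\|=O_p(\sqrt s)$ and $\|Fd\|=O_p(\sqrt s)$. Uniformly over $j\notin S$,

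$$|\xi_j-(\hat\Gamma d)_j|\le|\xi_j|+C\sqrt n\|Fd\|=O_p(\sqrt{n\ell}+\nu s\ell+\sqrt{ns}).$$

By Assumption 6, this is less than $n\lambda_j$ with probability tending to one. The optimality conditions are then strict outside $S$, so the restricted solution is the unique minimizer of (5). This proves the first and third bounds of Theorem 1.

For the second bound, $N_n(ut)\le\max(1,u^2)N_n(t)$, so it suffices to show $N_n(1/R)=O_p(1)$. Given $M$, for large $n$ choose $t>0$ with $N_n(t)=M$. Using $e^{-x}\le1-x/2$ on $[0,1]$,

$$P\{N_n(1/R)>M\}\le P(Rt<1)\le P\Big\{\sum_i\min(t^2\varepsilon_i^2,1)<1\Big\}\le e^{1-M/2}.$$

The last assertion follows from $R^2/n\to E\varepsilon_1^2$. ∎

## Appendix B. Proof of Theorem 2

### Appendix B.1. Proof of Theorem 2(i)

Appendix A.3 shows that $\hat b_{S^c}=0$ with probability tending to one, and that $\|\hat b-b_0\|=O_p(\sqrt{s/n})$. Assumption 6 gives the signs on $S$. ∎

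### Appendix B.2. Proof of Theorem 2(ii) and (iii)

The studentized ratio is invariant under the change of coordinates from $d$ to $z$. This change is nonrandom on the vectors $u$ under consideration. It therefore suffices to treat $u^Tz$ for nonrandom unit vectors $u$.

The linear and bilinear forms below may be evaluated at $\gamma_0$. Indeed, by the proof of Lemma A1, their oscillation over $|\gamma-\gamma_0|\le\eta$ has expectation $O(\eta)$.

*Infinite variance.* Here $\|m\|/a_n\to0$ in probability, so $\|\pi\|=o_p(1)$. By (A12),

$$u_S^Tz_S=\mu_1^{-1}(\mathsf Eu_S)^T\psi(\varepsilon)+o_p(1).$$

Since $\|\mathsf Eu_S\|=1$ and $\|\mathsf Eu_S\|_\infty\to0$, the Lindeberg theorem gives (iii). In the coordinates $z$, the off-diagonal blocks of $\hat\Gamma$ and $\hat\Omega$ tend to zero and $\hat\Gamma^{-1}$ is bounded. So the lower right block of $\hat\Sigma$ is $(\mu_3/\mu_1^2)I_s+o_p(1)$ in operator norm. This gives (ii).

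*Finite variance.* Put $F_*=[V/\sqrt n,\mathsf E]$, and define the nonrandom matrices

$$\Gamma_*=\mu_1E(F_*^TF_*)+\mu_2\frac hne_0e_0^T,\qquad\Omega_*=\mu_3E(F_*^TF_*)+\mu_2^2\frac hne_0e_0^T .$$

By Assumption 2, their eigenvalues are bounded away from zero and infinity. By (A11) and Lemma A1(f), the restricted matrices $\hat\Gamma$ and $\hat\Omega$ in the coordinates $z$ differ from them by $o_p(1)$ in operator norm.

Apply block elimination to $\Gamma_*$ and compare with (A12), using Lemma A6. With $u^*=\Gamma_*^{-1}u$ and $\alpha=u_0^*m/\sqrt n+\mathsf Eu_S^*$, we get $u^Tz=T_n+o_p(1)$, where

$$T_n=\sum_i\alpha_i\psi(\varepsilon_i)+\frac{u_0^*}{\sqrt n}\sum_{i\ne j}G_{ij}\psi(\varepsilon_i)\varepsilon_j .$$

Here $\|\alpha\|=O(1)$ and $\|\alpha\|_\infty\to0$. Given $\mathcal M$, $T_n$ is a centered multilinear polynomial of degree two in the signs. Its conditional variance is

$$\sum_i\alpha_i^2\psi(\varepsilon_i)^2+\frac{(u_0^*)^2}n\sum_{i\ne j}\{G_{ij}^2\psi(\varepsilon_i)^2\varepsilon_j^2+G_{ij}G_{ji}\varepsilon_i\psi(\varepsilon_i)\varepsilon_j\psi(\varepsilon_j)\}=u^{*T}\Omega_*u^*+o_p(1),$$

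by Chebyshev's inequality and Lemma A1(f). The matrix of its quadratic part has absolute row sums $O(\|\varepsilon\|_\infty/\sqrt n)=o_p(1)$.

We use Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz [24] in the following form. Consider a multilinear polynomial of degree at most two and variance one in Rademacher variables. Suppose that, for each variable, the squared coefficients of the terms containing it sum to at most $\tau$. Then replacing the variables by independent standard Gaussians changes the distribution function by at most $C\tau^{1/16}$.

For the standardized $T_n$, $\tau=o_p(1)$. After a rotation, its Gaussian version is $\sum_k\{\alpha_k'y_k+\beta_k'(y_k^2-1)\}$, with independent standard Gaussians $y_k$ and $\max_k|\beta_k'|=o_p(1)$. Its log characteristic function at $t$ is

$$\sum_k\Big\{-\tfrac12\log(1-2\mathrm it\beta_k')-\mathrm it\beta_k'-\frac{t^2\alpha_k'^2}{2(1-2\mathrm it\beta_k')}\Big\}=-\frac{t^2}2+o_p(1).$$

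Thus $T_n/(u^{*T}\Omega_*u^*)^{1/2}\to N(0,1)$. In the coordinates $z$, $u^T\hat\Sigma u=u^{*T}\Omega_*u^*+o_p(1)$, which proves (ii). ∎

## Appendix C. Proof of Theorem 3

We use Le Cam's two-point method after truncating the errors. Fix a small $\eta>0$, and choose $t>0$ with $N_n(t)=\eta$. Then $t\to0$ and $nt^2\le C\eta$. For large $n$, take $\rho_1,\rho_2\in\Theta$ at distance $t$.

Let $k$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $f_t$ be the density proportional to $f(x)k(tx)^2$. Replacing $f$ by $f_t$ changes the law of $Y$ by at most $nP(|\varepsilon_1|>1/t)\le\eta$ in total variation.

Let $E_t$ denote expectation under $f_t$, and put $l=-f_t'/f_t$. The normalizing constant of $f_t$ tends to one, and $x\,tk'(tx)$ is bounded. Therefore

$$E_t\{(1+\varepsilon_1^2)l(\varepsilon_1)^2\}\le C,\qquad nt^2E_t\varepsilon_1^2\le8\eta .$$

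In the truncated model, $Y$ has density $p_\rho(y)=|\det A(\rho)|\prod_if_t\{(A(\rho)y-Db_0)_i\}$. The function $\sqrt{f_t}$ has compact support and a square integrable derivative. Hence $\rho\mapsto\sqrt{p_\rho}$ is continuously differentiable in $L^2$, with score

$$\sum_il(\varepsilon_i)\{G(\rho)Db_0\}_i+\sum_{i\ne j}G_{ij}(\rho)l(\varepsilon_i)\varepsilon_j+\sum_ig_i(\rho)\{\varepsilon_il(\varepsilon_i)-1\}.$$

The function $l$ is odd and $E_t\varepsilon_1l(\varepsilon_1)=1$. So each sum is centered, and the second moment of the score is at most $Cn(1+E_t\varepsilon_1^2)$. Integrating from $\rho_1$ to $\rho_2$ gives

$$\|\sqrt{p_{\rho_1}}-\sqrt{p_{\rho_2}}\|_{L^2}^2\le Cnt^2(1+E_t\varepsilon_1^2)\le C\eta .$$

The original laws $P_{\rho_1}$ and $P_{\rho_2}$ are therefore within $2\eta+C\sqrt\eta$ in total variation. This is at most $1/3$ for small $\eta$. Under one of the two laws, any estimator then has error at least $t/2$ with probability at least $1/3$. Finally, $N_n(t/2)\ge\eta/4$. ∎
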